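\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}

\title{Robust mean estimation needs quadratic memory\\ or logarithmically many passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider estimating the mean of a distribution on $\R^d$ with bounded covariance, from a stream that contains a small fraction of outliers and arrives in adversarial order. We prove that any algorithm with a constant number of passes and an error independent of $d$ needs $\Omega(d^2)$ bits of memory, however long the stream is. For this class of distributions, this answers a question of Diakonikolas, Kane, Pensia and Pittas in the negative. We also determine the tradeoff: with $b$ bits, $\Theta(\log(d^2/b))$ passes are necessary and sufficient for the optimal error. The lower bound extends the approximate null vector argument of Dagan, Kur and Shamir to many parties and many rounds.
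\end{abstract}

\section{Introduction}

The average of a stream of vectors can be computed in one pass while storing a single vector, but a few outliers can move it arbitrarily. Simple remedies, such as the coordinate-wise median, have an error that grows with the dimension $d$. The central achievement of algorithmic robust statistics is to remove this dependence. If the distribution has covariance at most the identity and an $\eps$ fraction of the sample is corrupted, its mean can be estimated efficiently with the optimal error $O(\sqrt\eps)$ \cite{DKK16,LRV16,DKK17}.

These estimators keep the sample in memory, which takes at least $d^2$ bits. Diakonikolas, Kane, Pensia and Pittas \cite{DKPP22} obtained the same error in one pass with $\widetilde O(d)$ memory, provided that the corrupted points are i.i.d. When an adversary chooses the outliers and the order of arrival, their algorithm takes polylogarithmically many passes. They asked whether one pass is enough in that case too, noting that ``it is not clear whether a single-pass algorithm with sub-quadratic space complexity exists in this setting'' \cite[Section 6]{DKPP22}.

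In this paper we show that no such algorithm exists, and we find how many passes are needed. The lower bounds hold for randomized algorithms with unlimited computation.
\begin{itemize}
\item \textbf{Streams.} An algorithm with $p$ passes and error $R\sqrt\eps$, where $R\ge2$, needs $d^2R^{-O(R^2p)}$ bits, for every $\eps$ and every sample size. Thus, with $d^{1.99}$ bits, the optimal error takes $\Omega(\log d)$ passes, and a single pass has error $\Omega(\sqrt{\eps\log d/\log\log d})$.
\item \textbf{Distributed data.} If the points are divided among $O(R^2)$ machines that communicate for $r$ rounds, error $R\sqrt\eps$ needs $d^2R^{-O(r)}$ bits of communication.
\item \textbf{Independent samples.} Even for i.i.d.\ samples from a spherical Gaussian with a constant fraction of Gaussian outliers, one pass with $b=o(d^2)$ bits needs $\Omega(d\log(d^2/b))$ samples to reach constant error. Without a memory constraint, $O(d)$ samples suffice.
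\end{itemize}
The three bounds come from one linear-algebraic task:
\begin{itemize}
\item \textbf{Common direction.} Each of several parties holds a Gaussian matrix. A hidden vector $v$ is correlated with a hidden combination of the rows of every matrix. The parties must find a vector that has constant correlation with $v$.
\end{itemize}

We complement the first two bounds with an algorithm. For fixed $\eps$, it reaches error $O(R\sqrt\eps)$ in $O(p)$ passes, or rounds, using $\widetilde O(d+d^2R^{-p})$ memory, or communication per machine. So the distributed bound is tight up to the constant in the exponent, as long as it exceeds $d$. The same holds for the streaming bound when $R$ is constant. In particular, near-linear memory and optimal error take $\Theta(\log d)$ passes.

Our starting point is the work of Dagan, Kur and Shamir \cite{DKS19} on finding a vector almost orthogonal to two random subspaces, held by two parties. They show that $e^{\Omega(d^2)}$ subspaces require pairwise different answers, so one short message cannot help. Their bound survives down to success probability $e^{-\Omega(d)}$, and they use this slack to condition the solution on an exponentially rare event. We observe that in a longer conversation, the earlier messages act on the hidden vector as just such a conditioning. A one-message bound with exponential slack can therefore be applied repeatedly, at the price of a constant factor in the exponent each time.

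Two limits on the scope should be noted. The bound for unlimited sample size concerns distributions with bounded covariance. For Gaussian inliers, which \cite{DKPP22} also treat, our bound says nothing beyond $O(d\log d)$ samples. Also, we do not determine the best error of a single pass as a function of $d$.

\subsection*{Prior Work}

The closest work is \cite{DKPP22}. Its one-pass algorithm takes $\widetilde O(d^2/\eps)$ i.i.d.\ samples from a distribution within total variation distance $\eps$ of the true one. Its multi-pass algorithm builds on the filters of \cite{DHL19,DKKLT22}, and computes a matrix power of logarithmic degree in each of polylogarithmically many iterations. Our algorithm uses their soft filtering and their implicit representation of weights. It differs by filtering between consecutive multiplications. We know of no earlier superlinear memory lower bound for error $O(\sqrt\eps)$ under bounded covariance.

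Price and Xun \cite{PX24} study the top eigenvector of an adversarial stream. They prove quadratic bounds for mergeable summaries, by planting a common vector among several parties, and for one-pass algorithms with high accuracy. These bounds do not cover general streaming algorithms that only need constant correlation, nor multiple passes. Simchowitz, El Alaoui and Recht \cite{SER18} show that information about a planted eigenvector grows geometrically with the number of matrix-vector queries. Our induction on truncated likelihood ratios resembles theirs, with arbitrary messages in place of queries. The difficulty of remembering a random subspace also underlies memory lower bounds for convex optimization \cite{MSSV22,MNS26}.

There is a large literature on the number of i.i.d.\ samples needed under memory or communication constraints, including \cite{BGMNW16,DS18,DH24}; see also the recent preprint \cite{MST27}. Our main bound has no i.i.d.\ counterpart, because of the algorithm of \cite{DKPP22}. Placing outliers so that they cancel the first moment is a standard device \cite{DKSt17}.

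\paragraph{Paper organization.} Section~\ref{sec:prel} defines the models. Section~\ref{sec:main} states the results and gives the main reduction, and Section~\ref{sec:summary} outlines the other proofs. Appendix~\ref{app:aux} collects standard tools, and Appendix~\ref{app:proofs} completes the proofs.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notations.}
The letters $C,C',c$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log(nd/\eps)$, where $n$ is the length of the stream. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Let $\gamma=\N(0,I_d)$, and let $Q$ be the law of an $m\times d$ matrix with independent $\N(0,1)$ entries. The indicator vector of a set $O$ is $\one_O$. A random vector $\xi$ is \emph{$\sigma^2$-subgaussian} if $\E e^{a^\top(\xi-\E\xi)}\le e^{\sigma^2\|a\|^2/2}$ for all $a$.

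\paragraph{Corrupted streams.}
An \emph{$\eps$-corrupted stream} from a distribution $D$ is formed by drawing $n$ i.i.d.\ points from $D$, after which an adversary replaces at most $\eps n$ of them and chooses their order. The adversary does not see the randomness of the algorithm. The mean of $D$ is denoted by $\mu_D$.

\begin{definition}
An \emph{$(\eps,R)$-estimator} outputs $\hat\mu$ with $\|\hat\mu-\mu_D\|\le R\sqrt\eps$ with probability at least $1/10$, for every $D$ with covariance at most $I_d$ and every adversary.
\end{definition}

\paragraph{Multi-pass low memory algorithms.}
A $p$-pass algorithm with memory $b\ge1$ has a state in $\{0,1\}^b$ and reads the stream $p$ times in the same order. The next state is any measurable function of the current state, the current point, the time, and a random seed. The seed is not charged to the memory. The output is a function of the last state and the seed.

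\paragraph{Communication protocols.}
There are $K$ parties, who share a random seed and a blackboard. In each of $r$ rounds, at most $W$ of them write simultaneously; we call $W$ the \emph{width}. The speakers and the message lengths are fixed in advance, and $B\ge1$ denotes the total length. The output is a function of the board and the seed. In distributed estimation, the stream is cut into $K$ consecutive segments of arbitrary, publicly known lengths, and each party receives one.

\paragraph{From algorithms to protocols.}
Given a $p$-pass algorithm with memory $b$, each party in turn can run it on its own segment and write down the resulting state. This is a protocol with $r=Kp$, $W=1$ and $B=Kpb$.

\section{Main Results}\label{sec:main}

We begin with the common direction problem, continue with its consequences for mean estimation, and end with the algorithm.

\subsection{The common direction problem (CD)}

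Fix integers with $1\le k\le m/2$ and $m\le d$, and draw $v\sim\gamma$. Independently for each party $i$, draw a uniformly random set $O_i\subseteq\{1,\dots,m\}$ of size $k$ and a matrix $G_i\sim Q$. Put
\begin{equation}\label{eq:cd}
y_i=\frac{\one_{O_i}-(k/m)\one}{\sqrt{k(1-k/m)}},\qquad
S_i=I_m-\Big(1-\frac1{\sqrt2}\Big)y_iy_i^\top,\qquad
X_i=\frac{1}{\sqrt2}\,y_iv^\top+S_iG_i .
\end{equation}
Party $i$ receives only the \emph{block} $X_i$. A protocol \emph{succeeds} if it outputs a unit vector $\hat w$ with
\begin{equation}\label{eq:success}
\hat w^\top v\ge\sqrt d/3 .
\end{equation}
The unit vector $y_i$ shifts the rows in $O_i$ along $v$, and shifts the other rows slightly in the opposite direction, so that the shifts sum to zero. The factor $S_i$ makes the marginal law of $X_i$ exactly $Q$.

\begin{theorem}\label{thm:cd}
Consider a protocol for CD with $r$ rounds and width $W$, and let $\Lambda=(1+144Wd/k)^r$. If $B\le d^2/(72\Lambda)$, then it succeeds with probability at most $Ke^{-d/2}+17\Lambda e^{-d/(72\Lambda)}$.
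\end{theorem}

The proof is in Appendix~\ref{app:cd}.

\subsection{Robust mean estimation (RME)}

\begin{theorem}\label{thm:stream}
Let $\eps\in(0,1/2)$, $R\ge2$ and $n\ge1$. Every $p$-pass $(\eps,R)$-estimator has memory $b\ge d^2R^{-CR^2p}$.
\end{theorem}

This follows from the next theorem by taking $r=Kp$ and $B=rb\le R^rb$.

\begin{theorem}\label{thm:dist}
Let $\eps\in(0,1/2)$, $R\ge2$, $n\ge1$ and $K=\lceil10^6R^2\rceil$. Every $r$-round $(\eps,R)$-estimator for $K$ parties communicates $B\ge d^2R^{-Cr}$ bits.
\end{theorem}

\begin{proof}
We may assume that $d\ge R^{C'r}$ for a large constant $C'$, since otherwise the bound is less than $1$ for $C\ge2C'$. We turn the estimator into a protocol for CD. Set
\[
g=\min\{K,\lceil100/\eps\rceil\},\qquad \omega=\min\{1,\eps g/100\},\qquad k=\lfloor d/(Kg)\rfloor,\qquad m=gk .
\]
Then $\eps/200\le\omega/g\le\eps/100$, and $\omega<1$ implies $g=K$. Let $x_1,\dots,x_N$ be the rows of $X_1,\dots,X_K$, in order, so that $N=Km\in[d/2,d]$. Call the rows in the sets $O_i$ \emph{outliers}, and the other $N_0=(1-1/g)N\ge d/4$ rows \emph{inliers}. On every inlier the entry of $y_i$ equals $-a$, where
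\[
a^2=\frac1{m(g-1)}=\frac{K}{gN_0}.
\]

\emph{The protocol.} Using the shared seed, the parties draw $n$ independent indices. Each is $0$ with probability $1-\omega$, and otherwise uniform in $\{1,\dots,N\}$. They sort the indices and let index $j$ stand for the point $x_j/(7\sqrt\omega)$, where $x_0=0$. Each party knows one consecutive segment of this stream. They run the estimator and output $\hat w=-\hat\mu/\|\hat\mu\|$ (any unit vector if $\hat\mu=0$).

\emph{The distribution.} Let $D$ give mass $1-\omega$ to the origin and spread mass $\omega$ uniformly over the scaled inliers. If $\bar x$ and $\Sigma$ are the empirical mean and covariance of the unscaled inliers, then
\[
\mu_D=\frac{\sqrt\omega}{7}\,\bar x,\qquad \mathrm{Cov}(D)=\frac1{49}\big(\Sigma+(1-\omega)\bar x\bar x^\top\big).
\]
Stack the $G_i$ into an $N\times d$ matrix $G$, and let $S$ be block diagonal with blocks $S_i$, so that $\|S\|\le1$. Each inlier is $-av/\sqrt2$ plus a row of $SG$. Hence $\|\Sigma\|\le\|G\|^2/N_0$, and $\bar x=-az$ for
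\[
z=\frac v{\sqrt2}-\frac{G^\top S\one_{\mathrm{inliers}}}{aN_0}.
\]
Given the sets $O_i$, the last term is independent of $v$ and has law $\N(0,\sigma^2I_d)$, with $\sigma^2\le1/(a^2N_0)\le1$. By Gaussian concentration, with probability $1-Ce^{-cd}$,
\begin{equation}\label{eq:event}
\|G\|\le3\sqrt d,\qquad\|v\|\le1.1\sqrt d,\qquad\|z\|\le1.3\sqrt d,\qquad z^\top v\ge0.6d .
\end{equation}
Fix $v$, the $O_i$ and $G$ satisfying \eqref{eq:event}. Then $\|\Sigma\|\le36$. If $\omega<1$, then $\|\bar x\|^2=\|z\|^2/N_0\le7$. In either case $\mathrm{Cov}(D)\preceq I_d$.

\emph{The adversary.} Take $n$ i.i.d.\ points from $D$. Replace each nonzero point, independently with probability $1/g$, by a uniformly random scaled outlier, and sort by index. Before sorting, each index in $\{1,\dots,N\}$ has probability $\omega/N$, so the result has the law of the stream used by the parties. The expected number of replacements is $n\omega/g\le\eps n/100$. An adversary that does this, and gives up if more than $\eps n$ replacements are needed, gives up with probability at most $1/100$. Therefore the parties obtain $\|\hat\mu-\mu_D\|\le R\sqrt\eps$ with probability at least $9/100$.

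\emph{Decoding.} Suppose that they do, and let $\hat z=-7\hat\mu/(a\sqrt\omega)$. Since $a^2\omega\ge K\eps/(200d)$,
\[
\|\hat z-z\|\le7R\sqrt{200d/K}\le0.1\sqrt d .
\]
By \eqref{eq:event}, $\hat z^\top v\ge0.49d$ and $\|\hat z\|\le1.4\sqrt d$, so $\hat w=\hat z/\|\hat z\|$ satisfies \eqref{eq:success}. Overall, the protocol succeeds with probability at least $1/20$.

Finally, $k\ge d/(2K^2)$ and $W\le K$, so in Theorem~\ref{thm:cd} we have $\Lambda\le(1+288K^3)^r=R^{O(r)}$. For large $C'$, both $K$ and $\Lambda$ are at most $d^{1/3}$, and the probability in that theorem is less than $1/20$. Hence $B>d^2/(72\Lambda)$.
\end{proof}

\begin{remark}
Before sorting, the hard stream is i.i.d.\ from a distribution within total variation distance $\eps/100$ of $D$. For small $\eps$ and large $n$, the algorithm of \cite{DKPP22} handles it in one pass with $\widetilde O(d)$ memory. The order of arrival alone raises the memory from near-linear to quadratic.
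\end{remark}

\subsection{Independent samples (IID)}

When the sample is short, the same obstacle appears with no adversarial ordering.

\begin{theorem}\label{thm:iid}
Let $\eps\in(0,1/2)$ and $R\ge2$. Suppose that a $p$-pass algorithm with memory $b\ge d$ receives $n$ i.i.d.\ points from $(1-\eps)\N(\mu,I_d)+\eps\N(\mu',I_d)$, and that for all $\mu,\mu'$ it outputs $\hat\mu$ with $\|\hat\mu-\mu\|\le R\eps$ with probability at least $1/10$. Then
\[
b\ge d^2\exp\big(-R^Cp\,(1+n/d)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:iid}. For fixed $\eps$ and fixed error, the theorem says that linear sample size, a constant number of passes and $o(d^2)$ memory cannot be achieved together.

\subsection{A matching algorithm}

\begin{theorem}\label{thm:alg}
Let $\eps\le c$ and $n\ge Cd\log(2d)/\eps$, and let $1\le h\le d$ and $1\le p\le\log_2(2d)$ be integers. There is an algorithm that makes at most $Cp$ passes over an $\eps$-corrupted stream from any $D$ with covariance at most $I_d$, stores $\widetilde O(dh+h^2/\eps)$ numbers, and with probability at least $9/10$ outputs $\hat\mu$ with
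\[
\|\hat\mu-\mu_D\|\le C\sqrt\eps\,(d/h)^{1/(2p)} .
\]
On distributed data, each pass takes one round, in which each party writes $\widetilde O(dh+h^2/\eps)$ numbers.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. For polynomially bounded coordinates, each number takes polylogarithmically many bits (Remark~\ref{rem:bits}). Taking the largest $h$ that fits in memory and $p=\lceil\log_2(d/h)\rceil$, and comparing with Theorem~\ref{thm:stream}, gives the following.

\begin{corollary}
Fix $\eps\le c$ and $R\ge C$. Let $n\ge Cd\log(2d)/\eps$, and let $n$ and the coordinates be bounded by a fixed, sufficiently large polynomial in $d$. For $d\log^Cd\le b\le d^2/\log d$, the least number of passes of an $(\eps,R)$-estimator with memory $b$ is $\Theta(\log(d^2/b))$.
\end{corollary}

\section{Proof summary}\label{sec:summary}

\paragraph{One message.}
A message restricts a block to a set $F$, typically of measure at least $2^{-B}$, and multiplies the likelihood of each direction $v$ by a factor $\ell_F(v)$. For $k=\Omega(d)$ we prove (Lemmas~\ref{lem:one} and~\ref{lem:cdsmooth}):
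\begin{center}
\emph{For a constant $\theta>0$, every set $F$ satisfies $\int\ell_F^{1+\theta}\,d\gamma\le16\,Q(F)^{-1/d}$.}
\end{center}
Thus a message that gives noticeable probability to a set of directions of measure $e^{-\Omega(d)}$ can come from only an $e^{-\Omega(d^2)}$ fraction of the blocks. This plays the role of the packing argument in \cite{DKS19}. Our coefficients $y_i$ are skewed, so the problem does not depend on the row spaces alone, and we replace the packing of the Grassmannian by concentration in the space of matrices. A typical block does not favor a given small set of directions. Neither does a block of operator norm $O(\sqrt d)$ at Frobenius distance $o(d)$ from a typical one. The blocks that are farther from all typical ones have measure $e^{-\Omega(d^2)}$.

\paragraph{Many messages.}
Suppose that the other parties have raised the likelihood of the true $v$ by at most $e^A$. This inflates the probability of any event by at most $e^A$. The one-message bound gives the event $\ell_F(v)>e^a$ probability about $e^{B/d-\theta a}$, so it is still unlikely when $a$ is somewhat larger than $(A+B/d)/\theta$. The exponent therefore starts near $B/d$ and grows by a constant factor per message. It has to reach $\Omega(d)$.

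\paragraph{Independent samples.}
Without the factor $S_i$, a block carries some information about which rows are outliers. We use blocks so short that the posterior of $y_i$ remains subgaussian and nearly centered. The argument then goes through with $\sqrt B$ in place of $B/d$.

\paragraph{The algorithm.}
We run the power method, and before each multiplication we down-weight the points that have a large projection on the current iterate. The covariance matrices decrease, and a product of $q$ decreasing positive semidefinite matrices has norm at least the $q$-th power of the norm of the last one (Lemma~\ref{lem:product}). It follows that $q$ steps improve a bound $\lambda$ on the covariance to $O\big((d/h)^{1/(2q)}\sqrt\lambda\big)$, outside a known subspace of dimension about $h$. We repeat this with geometrically increasing $q$, and handle the known subspace by storing a small sample.

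\appendix

\section{Auxiliary mathematical results}\label{app:aux}

The results in this appendix are known. We include short proofs where we need a particular form.

\subsection{Gaussian measure and random matrices}

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] \cite{Ver10} If $G\sim Q$ and $m\le d$, each of the events $\sigma_{\max}(G)>\sqrt d+\sqrt m+t$ and $\sigma_{\min}(G)<\sqrt d-\sqrt m-t$ has probability at most $e^{-t^2/2}$.
\item[(b)] \cite{Mau91} For a measurable set $\mathcal S$ of matrices, $\E_{X\sim Q}\,e^{\dist(X,\mathcal S)^2/4}\le1/Q(\mathcal S)$, where $\dist$ is the Frobenius distance.
\item[(c)] \cite{Led01} Under a probability density $e^{-V}$ with $\nabla^2V\succeq\kappa I$, every $L$-Lipschitz function is $(L^2/\kappa)$-subgaussian.
\end{enumerate}
\end{lemma}

The next lemma is a form of the randomized range finder \cite{HMT11}.

\begin{lemma}\label{lem:range}
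Let $M$ be a fixed matrix, and let $G$ be a standard Gaussian matrix with $h\ge3$ columns. With probability at least $1-e^{-h/32}$, every unit vector $u$ satisfies
\[
\|M^\top u\|\le\frac4{\sqrt h}\max\big\{\|M\|_F,\ \|(MG)^\top u\|\big\}.
\]
\end{lemma}
\begin{proof}
Gordon's theorem \cite{Gor88} states that for a closed set $T$ of unit vectors and a standard Gaussian vector $g$,
\[
\min_{x\in T}\|G^\top x\|\ge\sqrt{h-1}-\E\max_{x\in T}g^\top x-t
\]
with probability at least $1-e^{-t^2/2}$. Assume $M\neq0$. Let $T$ consist of the vectors $M^\top u/\|M^\top u\|$ with $\|u\|=1$ and $\|M^\top u\|\ge4\|M\|_F/\sqrt h$. Since $\E\|Mg\|\le\|M\|_F$, the expectation above is at most $\sqrt h/4$. With $t=\sqrt h/4$, the minimum is at least $\sqrt h/4$.
\end{proof}

\subsection{Subgaussian vectors}

\begin{lemma}[cf.\ \cite{HKZ12}]\label{lem:quad}
If $\xi$ is centered and $\sigma^2$-subgaussian, $A\succeq0$ and $\sigma^2\|A\|\le1/4$, then $\E e^{\xi^\top A\xi}\le e^{2\sigma^2\tr A}$.
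\end{lemma}
\begin{proof}
For an independent standard Gaussian $g$, the left side equals $\E e^{\sqrt2g^\top A^{1/2}\xi}$. This is at most $\E e^{\sigma^2g^\top Ag}=\det(I-2\sigma^2A)^{-1/2}$. Now use $-\log(1-x)\le2x$ on $[0,1/2]$.
\end{proof}

For a finitely supported random vector $y$, write $\psi_y(a)=\log\E e^{a^\top y}$. Then $\nabla^2\psi_y(a)$ is the covariance of $y$ after its law is reweighted by $e^{a^\top y}$. If $\nabla^2\psi_y\preceq\sigma^2I$ everywhere, all these reweighted laws are $\sigma^2$-subgaussian, by Taylor's theorem.

\begin{lemma}\label{lem:slice}
If $O$ is a uniformly random subset of $\{1,\dots,m\}$ of size $k$, then $\nabla^2\psi_{\one_O}\preceq I/2$.
\end{lemma}
\begin{proof}
Fix $a$ and $i\ne j$. Let $e_l$ be the elementary symmetric polynomials in the numbers $e^{a_s}$, $s\ne i,j$. Under the reweighted law, the covariance of coordinates $i$ and $j$ is a positive multiple of $e_{k-2}e_k-e_{k-1}^2$, which is nonpositive by Newton's inequalities. The rows of the covariance matrix sum to zero, and its diagonal entries are at most $1/4$. Apply Gershgorin's theorem.
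\end{proof}

\begin{lemma}[following \cite{BB19}]\label{lem:tilt}
Suppose that $\nabla^2\psi_y\preceq\sigma^2I$, $H\succeq0$ and $\sigma^2\|H\|\le1/2$. Then the law of $y$ reweighted by $e^{y^\top Hy/2}$ is $2\sigma^2$-subgaussian.
\end{lemma}
\begin{proof}
Take an independent standard Gaussian $g$, and reweight the pair $(g,y)$ by $e^{g^\top H^{1/2}y}$. The marginal of $y$ is the law in question. Given $g$, the vector $y$ is $\sigma^2$-subgaussian with mean $\nabla\psi_y(H^{1/2}g)$. The marginal of $g$ has density $e^{-V}$ with $\nabla^2V\succeq I-\sigma^2H\succeq I/2$. The function $g\mapsto a^\top\nabla\psi_y(H^{1/2}g)$ has squared Lipschitz constant at most $\sigma^4\|H\|\|a\|^2\le\sigma^2\|a\|^2/2$. By Lemma~\ref{lem:gauss}(c) it is $\sigma^2\|a\|^2$-subgaussian. Multiply the two bounds on the moment generating functions.
\end{proof}

\subsection{Corrupted samples}

Both lemmas below are standard in robust statistics; see \cite{DKK17,DKPP22}.

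\begin{lemma}\label{lem:cert}
If two distributions on $\R$ have standard deviations $\sigma_1,\sigma_2$ and total variation distance $\eta\le1/2$, their means differ by at most $2\sqrt\eta(\sigma_1+\sigma_2)$.
\end{lemma}
\begin{proof}
Couple them so that they agree with probability $1-\eta$. By Cauchy--Schwarz, conditioning on agreement moves the $j$-th mean by at most $\sigma_j\sqrt\eta/(1-\eta)$.
\end{proof}

\begin{lemma}\label{lem:good}
Let $x_1,\dots,x_n$ be an $\eps$-corrupted stream from $D$, where $\mathrm{Cov}(D)\preceq I_d$, $\eps\le c$ and $n\ge Cd\log(2d)/\eps$. With probability at least $0.99$, there is a set $J$ of at least $(1-3\eps)n$ indices whose mean $\mu_J$ satisfies
\[
\|\mu_J-\mu_D\|\le C\sqrt\eps,\qquad\frac1n\sum_{i\in J}(x_i-\mu_J)(x_i-\mu_J)^\top\preceq2I_d .
\]
\end{lemma}
\begin{proof}
Let $\xi_i$ be the $i$-th clean point minus $\mu_D$, truncated to zero if its squared norm exceeds $d/\eps$. Truncation has probability at most $\eps$, so $\|\E\xi_i\|\le\sqrt\eps$. With probability $0.99$, at most $2\eps n$ points are truncated (Chernoff), $\frac1n\sum_i\xi_i\xi_i^\top\preceq2I$ (matrix Chernoff \cite{Tro12}), and $\|\frac1n\sum_i\xi_i\|\le2\sqrt\eps$ (Chebyshev). Let $J$ index the points that are neither truncated nor replaced. By Cauchy--Schwarz, omitting the replaced points changes $\frac1n\sum_i\xi_i$ by at most $\sqrt{2\eps}$. Centering at $\mu_J$ can only decrease the second moment matrix.
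\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{The common direction problem (Theorem~\ref{thm:cd})}\label{app:cd}

We work with a general law of the blocks, so that the argument also covers Theorem~\ref{thm:iid}. Let $(P_v)_{v\in\R^d}$ be a family of laws on $m\times d$ matrices with positive densities $p_X(v)=\frac{dP_v}{dQ}(X)$.

\begin{definition}\label{def:smooth}
Let $\theta,\alpha\in(0,1]$ and $\beta\ge0$. The family is \emph{$(\theta,\alpha,\beta)$-smooth} on a set $\G$ if there is a set $\T$ with $Q(\T)\ge1/2$ such that, for all $X\in\G$ and $Y\in\T$,
\[
\int p_X^{1+\theta}p_Y^{-\theta}\,d\gamma\le\exp\big(\beta+\alpha\|X-Y\|_F^2/4\big).
\]
\end{definition}

The first lemma is the one-message bound. Combining a two-point comparison with concentration of measure in this way goes back to Wang's use of dimension-free Harnack inequalities \cite{Wan97}.

\begin{lemma}\label{lem:one}
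Let the family be $(\theta,\alpha,\beta)$-smooth on $\G$. For a set $F$ with $Q(F)>0$, put $\ell_F(v)=P_v(F\cap\G)/Q(F)$. Then
\[
\int\ell_F^{1+\theta}\,d\gamma\le16e^\beta Q(F)^{-\alpha}.
\]
\end{lemma}
\begin{proof}
Let $q=1+1/\theta$ be the exponent conjugate to $1+\theta$. By duality, it suffices to bound $(\int f\ell_F\,d\gamma)^{1+\theta}$ for $f\ge0$ with $\int f^q\,d\gamma=1$. Since $\E_{Y\sim Q}\int f^qp_Y\,d\gamma=1$, Markov's inequality shows that
\[
\mathcal S=\Big\{Y\in\T:\int f^qp_Y\,d\gamma\le4\Big\}
\]
has $Q(\mathcal S)\ge1/4$. For $X\in\G$ and $Y\in\mathcal S$, H\"older's inequality gives
\[
\Big(\int fp_X\,d\gamma\Big)^{1+\theta}\le\Big(\int f^qp_Y\,d\gamma\Big)^{\theta}\int p_X^{1+\theta}p_Y^{-\theta}\,d\gamma\le4e^{\beta+\alpha\|X-Y\|_F^2/4}.
\]
Take the infimum over $Y\in\mathcal S$. Write $\E_F$ for the expectation over $X\sim Q$ conditioned on $F$, so that $\int f\ell_F\,d\gamma=\E_F\big[\one_\G(X)\int fp_X\,d\gamma\big]$. Two applications of Jensen's inequality and Lemma~\ref{lem:gauss}(b) yield
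\[
\Big(\int f\ell_F\,d\gamma\Big)^{1+\theta}\le4e^\beta\Big(\E_F\,e^{\dist(X,\mathcal S)^2/4}\Big)^\alpha\le4e^\beta\Big(\frac4{Q(F)}\Big)^\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:many}
Let $v\sim\gamma$. Given $v$, let $X_1,\dots,X_K$ be independent, each drawn from its own $(\theta,\alpha,\beta)$-smooth family on $\G$. Let $\delta$ be the probability that some $X_i$ lies outside $\G$. Consider a protocol with $r$ rounds, width $W$ and $B$ bits, and put $\Lambda=(1+W/\theta)^r$. If $\Lambda(\beta+\alpha B)\le d/72$, then the protocol achieves \eqref{eq:success} with probability at most $\delta+17\Lambda e^{-d/(72\Lambda)}$.
\end{lemma}
\begin{proof}
By fixing the seed we may assume that the protocol is deterministic. A \emph{partial transcript} $\pi$ consists of some complete rounds and possibly one message of the next round. The inputs that produce $\pi$ form a rectangle $F_1^\pi\times\dots\times F_K^\pi$. Here $F_i^\pi$ is the set of blocks on which party $i$ sends the messages attributed to it in $\pi$; it changes only when party $i$ speaks.

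Let $Q(\pi)=\prod_iQ(F_i^\pi)$. Transcripts with $Q(\pi)=0$ have probability zero, and we ignore them. Let $\ell_i^\pi=\ell_{F_i^\pi}$, computed with the family of party $i$. For every set $E\subseteq\R^d$, conditional independence gives
\begin{equation}\label{eq:rect}
\Pr\big[\pi\text{ occurs},\ v\in E,\text{ all }X_i\in\G\big]=Q(\pi)\int_E\prod_i\ell_i^\pi\,d\gamma .
\end{equation}
At any fixed stage there are at most $2^B$ partial transcripts, and their values $Q(\pi)$ sum to $1$. By concavity, $\sum_\pi Q(\pi)^{1-\alpha}\le2^{\alpha B}$.

Put $s=d/(72\Lambda)$ and $u=\beta+\alpha B+s$. Define numbers $a_{i,t}\ge0$ and $A_t=\sum_ia_{i,t}$ by $a_{i,0}=0$ and
\[
a_{i,t}=\begin{cases}(A_{t-1}+u)/\theta&\text{if party $i$ speaks in round $t$,}\\ a_{i,t-1}&\text{otherwise.}\end{cases}
\]
Then $A_t+u\le(1+W/\theta)(A_{t-1}+u)$, so $A_r\le\Lambda u\le d/36$.

Let $\pi_t$ be the transcript of the first $t$ rounds. Let $\mathcal E_t$ be the event that all blocks lie in $\G$ and that $\ell_i^{\pi_t}(v)\le e^{a_{i,t}}$ for every $i$. Initially each $\ell_i$ is at most $1$, so $\Pr[\mathcal E_0]=1-\delta$.

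Suppose that party $i$ speaks in round $t$. Let $\pi$ range over the values of $\pi_{t-1}$ followed by the message of party $i$. Then $\ell_i^\pi=\ell_i^{\pi_t}$, while $\ell_j^\pi=\ell_j^{\pi_{t-1}}$ for $j\ne i$. On $\mathcal E_{t-1}$, the product of the latter factors is at most $e^{A_{t-1}}$. By \eqref{eq:rect}, Lemma~\ref{lem:one} and $Q(F_i^\pi)\ge Q(\pi)$,
\begin{align*}
\Pr\big[\mathcal E_{t-1},\ \ell_i^{\pi_t}(v)>e^{a_{i,t}}\big]
&\le e^{A_{t-1}-\theta a_{i,t}}\sum_\pi Q(\pi)\int(\ell_i^\pi)^{1+\theta}\,d\gamma\\
&\le16e^{\beta-u}\sum_\pi Q(\pi)^{1-\alpha}\ \le\ 16e^{-s}.
\end{align*}
There are at most $Wr\le\Lambda$ messages, so $\Pr[\mathcal E_r]\ge1-\delta-16\Lambda e^{-s}$.

The full transcript determines $\hat w$. For a fixed $\hat w$, the vectors $v$ satisfying \eqref{eq:success} have $\gamma$-measure at most $e^{-d/18}$. By \eqref{eq:rect}, the probability that $\mathcal E_r$ holds and the protocol succeeds is at most $e^{A_r-d/18}\le e^{-d/36}\le e^{-s}$.
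\end{proof}

\begin{lemma}\label{lem:cdsmooth}
A block drawn according to \eqref{eq:cd} has marginal law $Q$. Its family is $(\theta,1/d,0)$-smooth on $\G=\{X:\|X\|\le3\sqrt d\}$, with $\theta=k/(144d)$.
\end{lemma}
\begin{proof}
Drop the index $i$ and condition on $y$. The vectors
\[
X^\top y=\frac{v+G^\top y}{\sqrt2}\qquad\text{and}\qquad g=\frac{v-G^\top y}{\sqrt2}
\]
are independent standard Gaussians. They are also independent of $(I-yy^\top)X=(I-yy^\top)G$. It follows that $X$, $y$ and $g$ are independent, with $X\sim Q$, $g\sim\gamma$ and $v=(X^\top y+g)/\sqrt2$.

Let $\varphi_a$ be the density of $\N(a/\sqrt2,I_d/2)$. By Bayes' rule, $p_X\,d\gamma$ is the law of $v$ given $X$, which has Lebesgue density $\E_y\varphi_{X^\top y}$. The function $(s,t)\mapsto s^{1+\theta}t^{-\theta}$ is convex and homogeneous of degree one. Hence, with $\Delta=X-Y$,
\[
\int p_X^{1+\theta}p_Y^{-\theta}\,d\gamma\le\E_y\int\varphi_{X^\top y}^{1+\theta}\,\varphi_{Y^\top y}^{-\theta}\,dv
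=\E_y\,e^{\theta(1+\theta)\|\Delta^\top y\|^2/2}\le\E_y\,e^{\theta\,y^\top\Delta\Delta^\top y}.
\]
The vector $y$ is centered, and it is $(1/k)$-subgaussian by Lemma~\ref{lem:slice} and $k\le m/2$. For $X,Y\in\G$ we have $\theta\|\Delta\|^2/k\le1/4$. By Lemma~\ref{lem:quad}, the last expectation is at most $\exp(\|\Delta\|_F^2/(72d))$. Finally, $Q(\G)\ge1-e^{-d/2}\ge1/2$ by Lemma~\ref{lem:gauss}(a), so we may take $\T=\G$.
\end{proof}

Theorem~\ref{thm:cd} is Lemma~\ref{lem:many} with these parameters and $\delta\le Ke^{-d/2}$.

\subsection{Independent samples (Theorem~\ref{thm:iid})}\label{app:iid}

\begin{lemma}\label{lem:iidsmooth}
Let $\rho\ge1$, $C\le m\le10^{-6}d/\rho^6$ and $|k-\eps m|\le m^{3/4}$. Let $P_v$ be the law of $X=yv^\top+G$, where $G\sim Q$, $y=\rho(\one_O-\eps\one)/\sqrt d$, and $O$ is a uniformly random set of size $k$. Put
\[
\theta=\frac1{80\rho^2},\qquad\G=\{X:\|XX^\top-dI_m\|\le\theta d\}.
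\]
For every $\alpha\in(0,1]$, the family is $(\theta,\alpha,C\sqrt m+1/\alpha)$-smooth on $\G$. If $v\sim\gamma$ and $X\sim P_v$, then $\Pr[X\notin\G]\le3e^{-m/2}$.
\end{lemma}
\begin{proof}
The number $s=\|y\|^2$ is not random, and $s\le\rho^2m/d\le1/2$. By Lemma~\ref{lem:slice}, $\nabla^2\psi_y\preceq\sigma^2I$ for $\sigma^2=\rho^2/(2d)$.

Except with probability $3e^{-m/2}$, the singular values of $G$ lie within $2\sqrt m$ of $\sqrt d$, and $\|v\|\le2\sqrt d$. The singular values of $X$ then lie within $4\rho\sqrt m\le\theta\sqrt d/3$ of $\sqrt d$, so $X\in\G$. In the same way, $Q(\G)\ge1-2e^{-m/2}$.

The density is $p_X(v)=\E_y\exp(y^\top Xv-s\|v\|^2/2)$. Define
\[
\phi_X(y)=\int e^{y^\top Xv-s\|v\|^2/2}\,d\gamma(v)=(1+s)^{-d/2}\exp\Big(\frac{\|X^\top y\|^2}{2(1+s)}\Big),\qquad L(X)=\E_y\phi_X(y).
\]
Let $\nu_Y$ be the law of $y$ reweighted by $\phi_Y$, and let $\bar y(Y)$ be its mean.

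\emph{Step 1: the set $\T$.} Let $y'$ be an independent copy of $y$, and put $t=y^\top y'$ and $\tau=\rho^2\sqrt m/d$. Since $|t|\le s\le1/2$,
\[
\E_{Y\sim Q}\,\phi_Y(y)\phi_Y(y')=\iint e^{t\,v^\top v'}\,d\gamma(v)\,d\gamma(v')=(1-t^2)^{-d/2}\le e^{dt^2}.
\]
The vector $\E y$ is a multiple of $\one$, and the sum of the entries of $y'$ is fixed. Therefore $t=(y-\E y)^\top y'+\|\E y\|^2$. Given $y'$, the first term is centered and subgaussian with parameter $\sigma^2s\le\tau^2/2$. The second term equals $\rho^2(k-\eps m)^2/(dm)\le\tau$. Lemma~\ref{lem:quad} now gives $\E e^{t^2/(4\tau^2)}\le e$. As $d\tau^2\le1/400$, we obtain
\[
\E_QL^2\le\E e^{dt^2}\le e^{1/100},\qquad\E_Q\big[L^2\|\bar y\|^2\big]\le\E\,|t|e^{dt^2}\le C\tau .
\]
Also $\E_QL=1$. By the inequalities of Chebyshev and Markov, for a large constant $C'$ the set
\[
\T=\{Y\in\G:\ 1/2\le L(Y)\le3/2,\ \|\bar y(Y)\|^2\le C'\tau\}
\]
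has $Q(\T)\ge1/2$.

\emph{Step 2: the posterior is subgaussian.} Let $Y\in\G$. Because $\|y\|$ is fixed, $\nu_Y$ is the law of $y$ reweighted by $e^{y^\top Hy/2}$, where $H=(YY^\top-(1-\theta)dI)/(1+s)$. We have $0\preceq H\preceq2\theta dI$, so $\sigma^2\|H\|\le1/80$. By Lemma~\ref{lem:tilt}, $\nu_Y$ is $2\sigma^2$-subgaussian.

\emph{Step 3: comparing two blocks.} Let $X\in\G$ and $Y\in\T$, and put $\Delta=X-Y$ and $Z=Y+(1+\theta)\Delta$. For each $v$, the function $X\mapsto\log p_X(v)$ is convex, so $p_X^{1+\theta}p_Y^{-\theta}\le p_Z$. Thus
\[
\int p_X^{1+\theta}p_Y^{-\theta}\,d\gamma\le L(Z)=L(Y)\,\E_{y\sim\nu_Y}e^{y^\top My},\qquad M=\frac{ZZ^\top-YY^\top}{2(1+s)} .
\]
We have $\|X\|,\|Y\|\le\sqrt{2d}$ and
\[
ZZ^\top-YY^\top=(1+\theta)(XX^\top-YY^\top)+\theta(1+\theta)\Delta\Delta^\top .
\]
Hence $\|M\|\le10\theta d=1/(16\sigma^2)$. Moreover,
\[
\|M\|_*\le\tfrac12(\|Z\|+\|Y\|)\,\|Z-Y\|_*\le6\sqrt{dm}\,\|\Delta\|_F .
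\]
Write $y=\bar y+\xi$ and $|M|=(M^2)^{1/2}$. Then $y^\top My\le2\|M\|\|\bar y\|^2+2\xi^\top|M|\xi$. By Step 2 and Lemma~\ref{lem:quad} with $A=2|M|$,
\[
\log\E_{y\sim\nu_Y}e^{y^\top My}\le2\|M\|\|\bar y\|^2+8\sigma^2\|M\|_*\le C\sqrt m+24\rho^2\sqrt{m/d}\,\|\Delta\|_F .
\]
The coefficient of $\|\Delta\|_F$ is at most $1$. To finish, use $L(Y)\le3/2$ and $\|\Delta\|_F\le1/\alpha+\alpha\|\Delta\|_F^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Let $T=R^Cp(1+n/d)$, with $C$ large. If $d\le e^T$, the claim follows from $b\ge d$, so assume $d>e^T$. Set
\[
\rho=10R,\qquad m=\lfloor10^{-6}d/\rho^6\rfloor,\qquad K=\lceil n/m\rceil .
\]
Then $m\ge\sqrt d$ and $K=O(R^6(1+n/d))$. Consequently $\Lambda=(1+80\rho^2)^{Kp}$ satisfies $Kp\le\Lambda\le e^{T/10}\le d^{1/10}$.

Draw $v\sim\gamma$, and put $\mu=-\eps\rho v/\sqrt d$ and $\mu'=(1-\eps)\rho v/\sqrt d$. Give each of $K$ parties $m$ i.i.d.\ points from the mixture. They simulate the algorithm on the first $n$ points, using $B=Kpb$ bits, and output $\hat w=-\hat\mu/\|\hat\mu\|$. If $\|\hat\mu-\mu\|\le R\eps$, then $-\hat\mu\sqrt d/(\eps\rho)$ is within $0.1\sqrt d$ of $v$. If also $\|v\|\ge0.9\sqrt d$, then \eqref{eq:success} holds.

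Let $k_i$ be the number of points of party $i$ drawn from the second component. By Hoeffding's inequality, $|k_i-\eps m|\le m^{3/4}$ for all $i$, except with probability $2Ke^{-2\sqrt m}$. We can therefore fix such counts for which the conditional success probability is at least $1/20$. Given the counts, we still have $v\sim\gamma$, and the blocks are independent given $v$, with laws as in Lemma~\ref{lem:iidsmooth}.

Apply Lemma~\ref{lem:many} with $W=1$, $\alpha=B^{-1/2}$ and $\delta\le3Ke^{-m/2}$. Its bound on the success probability is less than $1/20$, so its hypothesis must fail:
\[
\Lambda\big(C'\sqrt m+2\sqrt B\big)>d/72 .
\]
Since $m\le B\le\Lambda b$, this gives $b\ge cd^2/\Lambda^3\ge d^2e^{-T}$.
\end{proof}

\subsection{The algorithm (Theorem~\ref{thm:alg})}\label{app:alg}

\begin{lemma}\label{lem:product}
If $A_1\succeq\dots\succeq A_q\succeq0$ and $\|u\|=1$, then $\|A_1A_2\cdots A_qu\|\ge(u^\top A_qu)^q$.
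\end{lemma}
\begin{proof}
Let $\rho=u^\top A_qu$, and assume $\rho>0$. Suppose that $A\succeq0$, $x\neq0$ and $x^\top Ax\ge\rho\|x\|^2$. Then $\|Ax\|\ge\rho\|x\|$. The sequence $j\mapsto x^\top A^jx$ is log-convex, so also $(Ax)^\top A(Ax)\ge\rho\|Ax\|^2$. This remains true when the middle $A$ is replaced by a larger matrix. Apply the argument successively to $A_q,A_{q-1},\dots,A_1$.
\end{proof}

Fix a stream and a set $J$ as in Lemma~\ref{lem:good}, and call the points of $J$ inliers. The algorithm maintains weights $w_i\in(0,1]$, initially $1$. Let $\bar x(w)$ be the weighted mean, and let
\[
A(w)=\frac1n\sum_iw_i\big(x_i-\bar x(w)\big)\big(x_i-\bar x(w)\big)^\top=\frac{\sum_{i,j}w_iw_j(x_i-x_j)(x_i-x_j)^\top}{2n\sum_iw_i}.
\]
Since $u^\top A(w)u=\min_t\frac1n\sum_iw_i(u^\top x_i-t)^2$, lowering the weights lowers $A(w)$ in the semidefinite order.

Put $h'=h+\lceil C\log(nd)\rceil$. A \emph{sketch} of a matrix $M$ with $d$ rows is $V=MG/\sqrt{h'}$, where $G$ is standard Gaussian, has $h'$ columns, and is independent of $M$. By chi-squared concentration and Lemma~\ref{lem:range}, the following hold except with probability $(nd)^{-10}$:
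\begin{gather}
\|V\|_F^2\le2\|M\|_F^2,\qquad\|M^\top(x_i-x_j)\|^2\le2\|V^\top(x_i-x_j)\|^2\quad\text{for all }i,j,\label{eq:jl}\\
\|M^\top u\|^2\le16\|M\|_F^2/h\quad\text{for all unit }u\text{ with }V^\top u=0.\label{eq:rf}
\end{gather}

\paragraph{The filter.}
The following routine receives a sketch $V$ of $M$, and is called at most $13p$ times. It does nothing if $V=0$. Let $C_0=146$ and $\eta_0=\eps/(13pC_0)$, and write $|x|_V=\|V^\top x\|/\|V\|_F$.
\begin{enumerate}
\item In one pass, sample $\lceil C\log(nd)\rceil$ uniformly random points of the stream. Choose a sampled point $z$ such that more than half of the sample satisfies $|x-z|_V\le8$. Define the scores $\tau_i=|x_i-z|_V^2$.
\item In a second pass, find the least $\eta\in\{\eta_0,2\eta_0,4\eta_0,\dots\}$ for which $\frac1n\sum_iw_ie^{-\eta\tau_i}\tau_i\le4C_0$. Every $\eta\ge1$ qualifies, so only $O(\log(p/\eps))$ sums are needed.
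\item Replace each $w_i$ by $w_ie^{-\eta\tau_i}$.
\end{enumerate}
The weights are not stored. They are recomputed for each arriving point from the triples $(V,z,\eta)$.

\begin{lemma}\label{lem:filter}
With probability at least $0.99$, the inliers lose total weight at most $4\eps n$ over all calls, and after each call $\tr(M^\top A(w)M)\le C_1\|M\|_F^2$, where $C_1=16C_0$.
\end{lemma}
\begin{proof}
By the choice of $J$, we have $\frac1n\sum_{i\in J}|x_i-\mu_J|_V^2\le2$. So a random point of the stream satisfies $|x-\mu_J|_V\le4$ with probability at least $7/8-3\eps\ge3/4$. Except with probability $(nd)^{-10}$, more than half of the sampled points do. Then $z$ exists, and any valid choice has $|z-\mu_J|_V\le12$. As $\mu_J$ is the mean of the inliers, $\frac1n\sum_{i\in J}\tau_i\le2+144=C_0$. Hence the inliers lose weight at most $C_0\eta n$ in this call.

The calls with $\eta=\eta_0$ thus cost the inliers at most $\eps n$ in total. If $\eta>\eta_0$, then $\eta/2$ did not qualify, and the weight lost by all points is
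\[
\int_0^\eta\sum_iw_ie^{-t\tau_i}\tau_i\,dt\ge\frac\eta2\cdot4C_0n=2C_0\eta n .
\]
In such a call the points outside $J$ lose at least as much as the inliers. They have at most $3\eps n$ to lose, which proves the first claim.

With the new weights, $\tr(V^\top A(w)V)\le\frac1n\sum_iw_i\|V^\top(x_i-z)\|^2\le4C_0\|V\|_F^2$. The second claim follows from \eqref{eq:jl} and the formula for $A(w)$ in terms of pairs.
\end{proof}

\paragraph{The main loop.}
The algorithm also maintains a subspace $U$. Let $\Pi$ be the projection onto $U^\perp$.
\begin{enumerate}
\item Call the filter with a sketch of $I_d$. Let $Z$ be the $d\times n$ matrix with columns $\sqrt{w_i/n}\,(x_i-\bar x(w))$. Compute a sketch of $Z$, and let $U$ be its column space.
\item Let $j_*\ge0$ be the least integer with $(4/3)^{j_*}\ge p$. For $j=1,\dots,j_*$, run a phase of length $q=q_j=\lceil2(4/3)^{j-1}\rceil$:
\begin{itemize}
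\item Set $M_0=\Pi$.
\item For $t=1,\dots,q$, call the filter with a sketch of $M_{t-1}$, and then set $A_t=\Pi A(w)\Pi$ and $M_t=A_tM_{t-1}$.
\item Add the columns of a sketch of $M_q$ to $U$.
\end{itemize}
\item Compute an estimate $\hat\mu_U$ of $(I-\Pi)\mu_J$, as described below. Output $\hat\mu=\Pi\bar x(w)+\hat\mu_U$.
\end{enumerate}
The matrices $A_t$ and $M_t$ are never formed. At the start of a phase we draw independent Gaussian matrices $G_0,\dots,G_q$, and after step $t$ we hold $M_tG_l$ for all $l\ge t$. One pass updates all of these products. The sketch of $M_t$ uses $G_t$. No earlier decision depends on $G_t$, so it is independent of $M_t$, as required.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We have $\sum_jq_j\le9(4/3)^{j_*}\le12p$. So there are at most $13p$ calls to the filter and $O(p)$ passes. The sketches, the triples and $U$ take $O(pdh')$ numbers, and $d'=\dim U=O(ph')$. Every pass either accumulates sums over the points or retrieves points at preselected positions. On distributed data it therefore takes one round.

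Assume that the conclusion of Lemma~\ref{lem:filter} holds, and that \eqref{eq:rf} holds for every sketch added to $U$. Put $\Gamma=16d/h$, and let $\lambda_j$ be the value of $\|\Pi A(w)\Pi\|$ after phase $j$. After the first call, $ZZ^\top=A(w)$ and $\|Z\|_F^2=\tr A(w)\le C_1d$. By \eqref{eq:rf}, $\lambda_0\le C_1\Gamma$.

In phase $j$ the matrices $A_t$ decrease, and have norm at most $\lambda_{j-1}$. Also $\Pi M_{t-1}=M_{t-1}$. By Lemma~\ref{lem:filter},
\[
\|M_t\|_F^2\le\lambda_{j-1}\tr(M_{t-1}^\top A_tM_{t-1})\le C_1\lambda_{j-1}\|M_{t-1}\|_F^2 .
\]
Let $u$ be a unit vector orthogonal to the enlarged $U$. Since $M_q^\top=A_1\cdots A_q$, Lemma~\ref{lem:product} and \eqref{eq:rf} give
\[
(u^\top A(w)u)^{2q}\le\|M_q^\top u\|^2\le16\|M_q\|_F^2/h\le\Gamma\,(C_1\lambda_{j-1})^q .
\]
Thus $\lambda_j\le\Gamma^{1/(2q_j)}\sqrt{C_1\lambda_{j-1}}$. As $1/(2q_j)\le\frac14(3/4)^{j-1}$, induction gives $\lambda_j\le C_1\Gamma^{(3/4)^j}$. In particular, $\lambda_{j_*}\le C_1\Gamma^{1/p}$.

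The inliers retain weight at least $(1-7\eps)n$. Hence the weighted distribution and the uniform distribution on $J$ are within total variation distance $7\eps$. Applying Lemma~\ref{lem:cert} in each direction of $U^\perp$,
\[
\|\Pi(\bar x(w)-\mu_J)\|\le C\sqrt{\eps(1+\lambda_{j_*})}\le C'\sqrt\eps\,(d/h)^{1/(2p)} .
\]

It remains to define $\hat\mu_U$. In one more pass, draw $n'=\lceil Cd'\log(2d')/\eps\rceil$ independent uniform points of the stream and store their coordinates in $U$. (If $d'=0$, there is nothing to do.) This takes $\widetilde O(h^2/\eps)$ numbers. With probability $0.99$, at most $6\eps n'$ of the points lie outside $J$. They then form a $6\eps$-corrupted sample from the uniform distribution on the projected inliers, whose covariance is at most $3I$.

By Lemma~\ref{lem:good}, rescaled, with probability $0.99$ some subset of at least $(1-18\eps)n'$ of these points has covariance at most $7I$ and mean within $C\sqrt\eps$ of $(I-\Pi)\mu_J$. Let $\hat\mu_U$ be the mean of any subset with this size and covariance bound. By Lemma~\ref{lem:cert}, it is also within $C'\sqrt\eps$ of $(I-\Pi)\mu_J$.

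Adding the two errors and $\|\mu_J-\mu_D\|\le C\sqrt\eps$ proves the bound. The failure probabilities sum to less than $1/10$.
\end{proof}

\begin{remark}\label{rem:bits}
If the coordinates are at most $\mathrm{poly}(nd)$ in absolute value, $O(p\log(nd))$ bits per stored number suffice. The bound on the weight lost by the inliers holds for an arbitrary matrix $V$. Rounding errors in a sketch grow by a factor of at most $C_1d$ per multiplication, so this precision keeps them below $(nd)^{-C}$. As long as $\|M_t\|_F\ge1$, such errors change only the constants in our uses of \eqref{eq:jl} and Lemma~\ref{lem:range}. If $\|M_t\|_F<1$ for some $t\ge1$, then $\|A_t\|\le1$ by Lemma~\ref{lem:product}, and the required bound on $\lambda_{j_*}$ already holds.
\end{remark}

\end{document}
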